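\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}_{\mathrm{true}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ttrue}{\theta_{\mathrm{true}}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{remark}[assumption]{Remark}
\newtheorem{corollary}[assumption]{Corollary}

\title{A short proof of the phase transition in Bayesian sample size determination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martin and Elster proposed to choose a sample size by bounding the prior predictive mean of the posterior variance plus $k$ standard deviations. They proved that, under the true sampling distribution, this criterion undergoes a phase transition at an explicit value $k_\ast$. We give a short proof of their full theorem under the same assumptions. Multiplied by the sample size, the gap between the criterion and the posterior variance converges in probability to a constant, and the two phases are the two signs of this constant. No auxiliary lemma is needed.
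\end{abstract}

\section{Introduction}
\label{sec:introduction}

The size of an experiment usually has to be fixed before its precision can be known. Bayesian sample size determination (SSD) deals with this by forecasting the precision from the prior. Let the data $\xx_n=(x_1,\ldots,x_n)$ have the sampling distribution $p(\xx_n|\theta)$, where $\theta=(\theta_0,\theta')$ consists of a real parameter of interest $\theta_0$ and possibly a nuisance parameter $\theta'$. Given a prior $\pi(\theta)$, we measure precision by the posterior variance
\begin{align*}
u_n^2=\Var_{\theta_0\sim\pi(\theta_0|\xx_n)}(\theta_0)\,,
\end{align*}
and the aim is to have $u_n^2<\eps^2$ for a given $\eps>0$. The forecast uses the prior predictive $m(\xx_n)=\int p(\xx_n|\theta)\pi(\theta)\,\mathrm{d}\theta$ through the two numbers
\begin{align*}
\overline{u_n^2}=\EE_{\xx_n\sim m(\xx_n)}[u_n^2]\,,\qquad
\Delta u_n^2=\big(\Var_{\xx_n\sim m(\xx_n)}(u_n^2)\big)^{1/2}\,.
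\end{align*}
The classical \emph{average posterior variance criterion} asks for $\overline{u_n^2}<\eps^2$, see \cite{PhamGia,Wang}. Martin and Elster \cite{ME} added a safety margin. For $k>0$, their \emph{variation of the posterior variance criterion} (VPVC) selects the smallest $n\geq 1$ with
\begin{align}
\label{eq:VPVC}
b_n:=\overline{u_n^2}+k\,\Delta u_n^2<\eps^2\,.
\end{align}
We write $n_\eps$ for this sample size, and we put $b_n=\infty$ if $u_n^2$ is not square integrable under $m(\xx_n)$.

The main result of \cite{ME}, Theorem 3.5 there, judges this rule on data drawn from a fixed true parameter. If $k$ exceeds a threshold $k_\ast$, then $b_n$ bounds $u_n^2$ with probability tending to one. Below the threshold this probability tends to zero. The purpose of this article is to prove that theorem more simply.

The only earlier proof known to us is the one in \cite{ME}. It starts from a lemma on the limits of two coefficients of variation and a lemma on the growth of $n_\eps$. It then centers $u_n^2$ at its true sampling mean and evaluates a Chebyshev bound by means of these coefficients, with a second, mirrored argument for $k<k_\ast$. Two of its ingredients reappear here, with proofs: the limit of $n\,b_n$ and the passage from large $n$ to small $\eps$. We replace the rest by subtracting two limits, a standard argument of Slutsky type, compare \cite[Chapter 2]{Vaart}. Asymptotic expressions for average-based criteria were derived earlier by Clarke and Yuan \cite{Clarke}. We do not use their results.

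Section \ref{sec:example} shows the idea for Poisson distributed data. Section \ref{sec:asymptotics}, which does not depend on that example, states and proves the theorem and compares the argument with the original one.

\section{The idea: Poisson distributed data}
\label{sec:example}

As in \cite[Section 2.1]{ME}, take independent Poisson observations with mean $\theta$ and a gamma prior with shape $\alpha$ and rate $\beta$. Then
\begin{align*}
u_n^2=\frac{\alpha+\sum_{i=1}^n x_i}{(n+\beta)^2}\,,\qquad
b_n=\frac{\alpha}{\beta}\cdot\frac{1}{n+\beta}+k\,\frac{\alpha^{1/2}}{\beta}\cdot\frac{n^{1/2}}{(n+\beta)^{3/2}}\,.
\end{align*}
If the data come from the parameter $\ttrue$, the law of large numbers gives $n\,u_n^2\to\ttrue$. Meanwhile $n\,b_n$ tends to the prior mean plus $k$ prior standard deviations. For large $n$, comparing $u_n^2$ with $b_n$ thus comes down to comparing two constants. For the football data of \cite{ME}, with $\ttrue=2.71$ and a prior of mean $2.5$ and standard deviation $1$, these are $2.71$ and $2.5+k$. They change order at $k=0.21$, which is the threshold reported there.

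\section{The phase transition for small $\eps$}
\label{sec:asymptotics}

We return to the general model and fix a true parameter $\ttrue$. Probabilities under $\xx_n\sim p(\xx_n|\ttrue)$ are denoted by $\PP$. Let $I_{\theta_0}$ be the diagonal entry belonging to $\theta_0$ in the Fisher information matrix of one observation, and abbreviate
\begin{align*}
V(\theta)=I_{\theta_0}^{-1}\,,\qquad v=V(\ttrue)\,,\qquad
a=\EE_{\theta\sim\pi(\theta)}[V]\,,\qquad
d=\big(\Var_{\theta\sim\pi(\theta)}(V)\big)^{1/2}\,.
\end{align*}
In this notation Assumption 3.1 of \cite{ME} reads as follows.

\begin{assumption}
\label{ass:main}
The prior and the true parameter satisfy three conditions.
\begin{enumerate}
\item \emph{Regularity}: $I_{\theta_0}>0$ at $\ttrue$ and for $\pi$-almost every $\theta$, the function $V$ is square integrable under $\pi$, and $d>0$.
\item \emph{Convergence in $L^2$}: as $n\to\infty$,
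\begin{align}
\EE_{\xx_n\sim p(\xx_n|\ttrue)}\big[|n\,u_n^2-v|^2\big]&\to0\,,\label{eq:true}\\
\EE_{\theta\sim\pi(\theta)}\,\EE_{\xx_n\sim p(\xx_n|\theta)}\big[|n\,u_n^2-V(\theta)|^2\big]&\to0\,.\label{eq:joint}
\end{align}
\item \emph{Positivity}: $\overline{u_n^2}>0$ for every $n$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Phase transition of the VPVC, Martin and Elster]
\label{thm:main}
Let Assumption \ref{ass:main} hold and put $k_\ast=\max(v-a,0)/d$. If $k>k_\ast$, then
\begin{align}
\lim_{n\to\infty}\PP\big(u_n^2>b_n\big)&=0\,,\label{eq:above}\\
\lim_{\eps\to0}\PP\big(u_{n_\eps}^2\geq\eps^2\big)&=0\,.\label{eq:success}
\end{align}
If $0<k<k_\ast$, then
\begin{align}
\label{eq:below}
\lim_{n\to\infty}\PP\big(u_n^2<b_n\big)=0\,.
\end{align}
\end{theorem}

\begin{proof}
Square integrable random variables $X,Y$ satisfy $|\EE X-\EE Y|\leq\|X-Y\|_2$. By the triangle inequality their standard deviations satisfy $|\sd(X)-\sd(Y)|\leq\sd(X-Y)\leq\|X-Y\|_2$. Take $X=n\,u_n^2$ and $Y=V$ under the joint law $\pi(\theta)p(\xx_n|\theta)$, where both are square integrable for large $n$ by point 1 and \eqref{eq:joint}. The marginals of this law are $m(\xx_n)$ and $\pi(\theta)$, so
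\begin{align}
\label{eq:bn}
|n\,b_n-(a+kd)|\leq(1+k)\,\|n\,u_n^2-V\|_2\to0\,.
\end{align}
By \eqref{eq:true} and Markov's inequality, $n\,u_n^2\to v$ in $\PP$-probability. Subtracting, we get
\begin{align}
\label{eq:gap}
n\,(b_n-u_n^2)\to kd-(v-a)\qquad\text{in $\PP$-probability.}
\end{align}
If this limit is nonzero, then $b_n-u_n^2$ has its sign with probability tending to one. For $k>k_\ast$ the limit is positive, which proves \eqref{eq:above}. For $0<k<k_\ast$ we have $kd<k_\ast d=v-a$, so it is negative, which proves \eqref{eq:below}.

Finally, for any $k>0$ the $b_n$ are positive by point 3 and tend to zero by \eqref{eq:bn}. Hence $n_\eps$ exists, and $n_\eps\to\infty$ as $\eps\to0$, because $n_\eps>N$ once $\eps^2\leq\min(b_1,\ldots,b_N)$. Since $u_{n_\eps}^2\geq\eps^2$ implies $u_{n_\eps}^2>b_{n_\eps}$, claim \eqref{eq:success} follows from \eqref{eq:above}.
\end{proof}

The saving comes from comparing $n\,u_n^2$ with the constant $v$, which the assumption already supplies. The proof in \cite{ME} centers $u_n^2$ at its true sampling mean instead. It therefore has to control the true mean and variance, relate them to the predictive moments, and check that the deviation in Chebyshev's inequality is eventually positive. This is the role of the five quantities $c_n$, $c_{\mathrm{true},n}$, $\gamma$, $\rho$ and $h_n$ there. None of these steps occurs above, and the single limit \eqref{eq:gap} covers both phases.

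\begin{remark}
Because the true mean and variance of $u_n^2$ never enter, \eqref{eq:true} can be weakened to convergence in probability without changing the proof. Nor did we use that $V$ is an inverse Fisher information.
\end{remark}

The sample size formula of \cite[Lemma 3.4]{ME} was not needed for the theorem. It also has a short proof, which avoids the argument by contradiction used there. With it we obtain the counterpart of \eqref{eq:success} below the threshold, which \cite{ME} illustrates numerically.

\begin{corollary}[Sample size and attained precision]
\label{cor:size}
Let Assumption \ref{ass:main} hold and let $k>0$. As $\eps\to0$,
\begin{align*}
\eps^2n_\eps\to a+kd\,,\qquad\text{and}\qquad
\frac{u_{n_\eps}^2}{\eps^2}\to\frac{v}{a+kd}\quad\text{in $\PP$-probability.}
\end{align*}
In particular, $\PP(u_{n_\eps}^2<\eps^2)\to0$ if $k<k_\ast$.
\end{corollary}

\begin{proof}
We have seen that $n_\eps\to\infty$. Once $n_\eps\geq2$, its minimality gives
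\begin{align*}
n_\eps\,b_{n_\eps}<\eps^2n_\eps\leq\frac{n_\eps}{n_\eps-1}\cdot(n_\eps-1)\,b_{n_\eps-1}\,,
\end{align*}
and both outer terms tend to $a+kd>0$ by \eqref{eq:bn}. Dividing $n_\eps u_{n_\eps}^2$, which tends to $v$ in probability, by $\eps^2n_\eps$ yields the second limit. That limit exceeds $1$ when $0<k<k_\ast$.
\end{proof}

\section{Conclusions}

The phase transition found by Martin and Elster reduces to a comparison of two numbers. On the scale $1/n$ the VPVC plans for a posterior variance of $a+kd$, while the experiment delivers $v$. Making this precise takes only the continuity of mean and standard deviation in $L^2$ and Markov's inequality. The same two limits give the asymptotic sample size and the factor $v/(a+kd)$ by which the attained posterior variance differs from its target.

\end{document}
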